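\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Rnc}{\mathcal{R}_{\rm nc}}
\newcommand{\Rsc}{\mathcal{R}_{\rm sc}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{How Much Must a Dropped Client Remember?\\
Minimax Rates for Federated Learning with Adversarial Unavailability
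and Bounded Client Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary inspects the fresh data of federated clients and then
disconnects an $\epsilon$ fraction of them in every round. Su, Xiang, Xu and Yang
showed that the minimax error is of order $\epsilon(G^2+\sigma^2)$, where $G$
measures heterogeneity and $\sigma^2$ is the gradient variance. Their lower bound
assumes that a disconnected client forgets its sample. We determine how far the
rate can be improved when each client keeps $b\ge\log_2(2d+1)$ bits between rounds.
For $L$-smooth non-convex losses on $\reals^d$ with initial gap $\Delta$, the
minimax squared gradient norm is
\[
\Theta\big(\epsilon G^2+\epsilon\min\{\sigma^2,\,L\Delta\,2^{-b/d}\}\big)
\]
at horizons ranging from polynomial to exponential in $d$. Thus the first
$\log_2(L\Delta/\sigma^2)$ bits per model parameter gain at most a constant
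factor, and each further bit per parameter halves the noise term. Time can replace
memory only at an exponential price: the governing quantity is $b+\log_2T$, where
$T$ is the number of rounds. We prove an analogous result for strongly convex
objectives. The lower bounds allow unlimited communication, computation and server
memory. The obstacle is that a disconnected client does not know where to evaluate
its gradient. If it can still hear the server, $O(\log d)$ bits remove the noise
term altogether.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data held by many clients
\cite{mcmahan,kairouz}. Clients often lose their connection, and the losses need
not be random. Su, Xiang, Xu and Yang \cite{su} proposed a worst-case model of this
problem. In each round, $K$ of the $M$ clients are sampled and draw fresh data. An
adversary who sees these data then silences up to $\epsilon K$ of them. They showed
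that variants of FedAvg and FedProx reach squared gradient norm
$O(\epsilon(G^2+\sigma^2))$, and gave a matching lower bound.

The two terms of this rate have different origins. The term $\epsilon G^2$ arises
because some clients can be hidden forever. The term $\epsilon\sigma^2$ is present
even with identical clients. It arises because the adversary can silence a client
exactly when its sample is unusual, and it is what separates the model of \cite{su}
from models with a fixed set of faulty clients. However, the lower bound of
\cite{su} concerns algorithms that see only the current losses of responding
clients. A silenced client has seen its own sample and may reconnect a round later.
It could therefore report something about that sample, provided that it keeps state
between rounds. Such state is a scarce resource on small devices, and cross-device
algorithms are often designed to use none \cite{kairouz}.

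In this paper, we give each client $b$ bits of persistent memory and ask for the
minimax error as a function of $b$. We restrict neither computation nor the
communication of connected clients. The case $b=0$ is the problem of \cite{su}.
The following theorem summarizes the answer; Corollary~\ref{cor:minimax} is the
formal version.

\begin{theorem}[Informal]\label{thm:informal}
Let $b\ge\log_2(2d+1)$. Let the number of rounds $T$ be at least a fixed polynomial
in the problem parameters, with $bKT\le2^d$. Suppose that $K=M$ or
$\epsilon K\ge6\ln(2T)$. Then, up to universal constants,
\begin{itemize}
\item for non-convex $F$ with $F(0)-\inf F\le\Delta$,
\[
\inf_{\hat\theta}\sup\ \E\norm{\nabla F(\hat\theta)}^2\asymp
\epsilon G^2+\min\big\{\epsilon\sigma^2,\ \epsilon L\Delta\,2^{-b/d}\big\};
\]
\item for $\mu$-strongly convex $F$ with
$\norm{\theta^*}\le R\le\sigma/(\mu\sqrt\epsilon)$,
\[
\inf_{\hat\theta}\sup\ \E\norm{\hat\theta-\theta^*}^2\asymp\frac1{\mu^2}
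\Big(\epsilon G^2+\min\big\{\epsilon\sigma^2,\ \epsilon^2L^2R^2\,4^{-b/d}\big\}\Big).
\]
\end{itemize}
The infimum is over all algorithms with $b$ bits per client, and the supremum is
over instances and adversaries.
\end{theorem}

\begin{itemize}
\item The lower bounds (Section~\ref{sec:lower}) show that the stateless algorithms
of \cite{su} are optimal in a much larger class than was known. In the non-convex
case with $\sigma^2\le L\Delta$, even $d\log_2(L\Delta/\sigma^2)$ bits per client
improve on them by at most a constant factor.
\item The upper bounds (Section~\ref{sec:alg}) show that the noise term can
nevertheless be removed, against the same adversary. When
$0<G^2\ll\sigma^2\le L\Delta$, the memory needed to reach error $O(\epsilon G^2)$
is $d\log_2(L\Delta/G^2)\pm O(d)$ bits. The leading constant is exact, and neither
threshold depends on $\epsilon$.
\item For $K=M$ we also treat all longer horizons. Up to polynomial and $2^{O(d)}$
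factors, each missing bit doubles the number of rounds
(Corollary~\ref{cor:rounds}).
\item If the adversary blocks only the uplink, $\lceil\log_2(2d+1)\rceil$ bits
suffice to remove the noise term (Remark~\ref{rmk:uplink}). Blocking both
directions thus raises the memory requirement from $O(\log d)$ to $\Omega(d)$.
\end{itemize}

\section{Related work}

\subsection{Client unavailability and Byzantine resilience}
The closest work is \cite{su}, whose adversary and regularity assumptions we adopt.
Other work removes the bias of unavailability by restricting the participation
pattern \cite{gu,wangji,xiang}, sometimes with the help of memory at the server
\cite{gu}. For a fixed set of Byzantine clients, Karimireddy, He and Jaggi
\cite{history,bucketing} showed that client momentum removes the contribution of
noise to the limiting error; see \cite{ruan} for recent tight bounds for such
methods. Asynchronous SGD \cite{async} uses late gradients instead of discarding
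them. In both approaches a client stores $d$ real numbers. We know of no earlier
upper or lower bound on the error under adaptive dropouts in terms of the number of
stored bits. Our algorithm combines late delivery with the anchor-point correction
of SVRG \cite{svrg} and a standard randomized one-bit quantizer (see, e.g.,
\cite{luo}).

\subsection{Learning under information constraints}
Our hard instance borrows from the masked parity problem \cite{klnrs}, where one
part of the data reveals which question to ask about another part. That problem
separates interactive from non-interactive protocols, as do the convex problems of
\cite{daganfeldman}. Our protocols are fully interactive. The server, unlike the
learner in time--space lower bounds \cite{raz}, also has unbounded memory. Our
information bound follows the hide-and-seek argument of Shamir \cite{shamir} and
the chi-square contraction method \cite{act}. It uses the usual moment proof of the
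level-1 inequality \cite{odonnell}. We handle interaction by summing over all
memory states, in the spirit of Ne\v{c}iporuk \cite{neciporuk}.

\section{System model}\label{sec:model}

The goal is to minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\reals^d$. We use the
balanced version of the model of \cite{su} and treat a batch as one sample. The
sample of client $i$ in round $t$ is a random loss function $\ell_{i,t}$ with mean
$F_i$. The tuples $(\ell_{1,t},\dots,\ell_{M,t})$ are i.i.d.\ over $t$. As in the
lower bound of \cite{su}, losses in the same round may be dependent. Norms are
Euclidean, and $c,C$ denote positive universal constants.

\begin{assumption}\label{ass:reg}
Every $\nabla\ell_{i,t}$ is $L$-Lipschitz. For all $\theta$, we have
$\E\nabla\ell_{i,t}(\theta)=\nabla F_i(\theta)$ and
\[
\frac1M\sum_i\E\norm{\nabla\ell_{i,t}(\theta)-\nabla F_i(\theta)}^2\le\sigma^2,
\qquad
\frac1M\sum_i\norm{\nabla F_i(\theta)}^2\le B^2\norm{\nabla F(\theta)}^2+G^2 .
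\]
The parameters satisfy $B\ge1$, $\epsilon K\ge1$ and $\sqrt\epsilon B\le0.1$.
\end{assumption}

\noindent In particular, $\epsilon\le0.01$ and $B^2\le M$.

\medskip\noindent{\bf Unavailability with client memory.}
Each client has a memory state in $\{0,1\}^b$, initially zero. Round $t$ proceeds
as follows.
\begin{enumerate}
\item A uniformly random $K$-subset $\tilde\calS_t\subseteq[M]$ is sampled,
independently of the past and of the losses. Each $i\in\tilde\calS_t$ receives
$\ell_{i,t}$ and may toss coins.
\item The adversary sees everything so far, including losses, coins and memory
states. It chooses $\calS_t\subseteq\tilde\calS_t$ with
$|\tilde\calS_t\setminus\calS_t|\le\epsilon K$. The server learns both sets.
\item Clients in $\calS_t$ are \emph{connected}. The server may read their states,
their coins and their entire loss functions, and may overwrite their states.
\item Clients in $\tilde\calS_t\setminus\calS_t$ are \emph{dropped}. Such a client
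neither sends nor receives. It replaces its state by an arbitrary measurable
function of that state, $\ell_{i,t}$, $i$, $t$ and its coins.
\end{enumerate}
Clients that are not sampled keep their states. The server remembers everything it
has seen, and outputs $\hat\theta$ after $T$ rounds. Algorithms may depend on the
problem parameters. Our lower bounds also allow unlimited shared randomness, which
our algorithms do not use.

Let $\Rnc(b,T)$ be the minimax value of $\E\norm{\nabla F(\hat\theta)}^2$ over
adversaries and instances satisfying Assumption~\ref{ass:reg} and
$F(0)-\inf F\le\Delta$. Let $\Rsc(b,T)$ be the minimax value of
$\E\norm{\hat\theta-\theta^*}^2$ when, instead of the last condition, $F$ is
$\mu$-strongly convex with minimizer $\norm{\theta^*}\le R$. As in
\cite[Theorem 4.5]{su}, the local losses need not be convex.

\section{Algorithms and convergence guarantees}\label{sec:alg}

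\noindent{\bf Algorithms.}
The server runs a gradient method inside a ball $\{\norm\theta\le D\}$. It
estimates each gradient during an \emph{epoch} of $n$ rounds. Let
$b_0=\lceil\log_2(2d+1)\rceil$ and assume $b\ge b_0$. Fix in advance a list of
$2^{b-b_0}$ points of the ball, called \emph{anchors}. For a level $\Lambda>0$,
define
\[
Q(x)=d\Lambda\,\mathrm{sign}(x_I-U)\,e_I,
\]
where $I$ is uniform on $[d]$, $U$ is uniform on $[-\Lambda,\Lambda]$, and
$\mathrm{sign}(0)=1$. Both $I$ and $U$ are fresh independent coins. A memory state
consists of the index of an anchor and a \emph{note}. The note is either empty or
one of the $2d$ values of $Q$, so it fits in $b_0$ bits.

To estimate $\nabla F(\theta)$, the server picks the anchor $\bar\theta$ nearest to
$\theta$. Call a pair $(i,t)$ in the epoch with $i\in\tilde\calS_t$ a \emph{slot}.
A slot is \emph{armed} if the same client has an earlier slot in this epoch and the
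latest such slot was connected. Write $Q_{i,t}=Q(\nabla\ell_{i,t}(\bar\theta))$ and
\[
Y_{i,t}=Q_{i,t}+\nabla\ell_{i,t}(\theta)-\nabla\ell_{i,t}(\bar\theta).
\]
The server starts the epoch with a running sum equal to zero.
\begin{itemize}
\item A dropped client with an empty note evaluates its gradient at its stored
anchor, applies $Q$, and stores the result as its note. A dropped client with a
nonempty note does nothing.
\item In a connected slot that is armed, the server adds $Y_{i,t}$ to the sum.
\item In a connected slot that is not armed, the server ignores the fresh sample.
It adds the client's note to the sum if that note was written in an armed slot of
this epoch.
\item After every connected slot, the server sets the client's state to
$(\bar\theta,\text{empty})$.
\end{itemize}
The server can tell which slots are armed from the sets $\tilde\calS_t$ and
$\calS_t$. Its estimate $\hat g$ is the final sum divided by $Kn$.

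We can trade rounds for memory as follows. For an integer $j\ge0$, use
$2^{b-b_0+j}$ anchors and replace each epoch by $2^j$ consecutive blocks of $n$
rounds. Clients store the first $b-b_0$ bits of the anchor index and use the number
of the current block as the remaining $j$ bits. The server runs the epoch in the
block whose number completes the index of $\bar\theta$, and ignores the other
blocks.

\subsection{Non-convex functions}

\begin{theorem}\label{thm:nc}
Let $b\ge b_0$, $j\ge0$ and
$\delta^2\ge\epsilon G^2+3\epsilon L\Delta\,2^{-(b+j)/d}$. Then
\[
\Rnc(b,T)\le401\,\delta^2\qquad\text{for all }T\ge2^jT_0,
\]
where $T_0$ is a universal polynomial in $M$, $d$ and
$(L\Delta+G^2+\sigma^2)/\delta^2$.
\end{theorem}

The noise level affects the number of rounds in this theorem, but not the error.

\subsection{Strongly convex functions}

\begin{theorem}\label{thm:sc}
Suppose that $\sqrt\epsilon B<0.1\mu/L$. Let $b\ge b_0$, $j\ge0$ and
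$\delta^2\ge\epsilon G^2+144\,\epsilon^2L^2R^2\,4^{-(b+j)/d}$. Then
\[
\Rsc(b,T)\le17\,\delta^2/\mu^2\qquad\text{for all }T\ge2^jT_0,
\]
where $T_0$ is a universal polynomial in $M$, $d$, $L/\mu$ and
$(L^2R^2+G^2+\sigma^2)/\delta^2$.
\end{theorem}

The conditions on $\sqrt\epsilon B$ are those of \cite{su}. Under them, the
stateless FedAvg variant gives \cite[Corollary 4.4 and Theorem 4.5]{su}
\begin{equation}\label{eq:stateless}
\Rnc(0,T)\le4\epsilon(G+\sigma)^2+O(T^{-1/2}),\qquad
\Rsc(0,T)\le4\epsilon(G+\sigma)^2/\mu^2+O(T^{-1}),
\end{equation}
with hidden factors polynomial in the problem parameters. The server uses whichever
algorithm has the better guarantee.

\section{Proofs of the convergence guarantees}

\subsection{Key challenges}
Whether a slot is connected depends on its sample, so an average over connected
slots is biased. Whether a slot is armed is decided \emph{before} its sample is
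drawn. An average over armed slots is therefore biased only through heterogeneity.
The server cannot form this average exactly, because an armed slot may be dropped,
and its note then refers to $\bar\theta$ instead of $\theta$. The missing
correction has norm at most $L\norm{\theta-\bar\theta}$ for every sample. Losing an
$\epsilon$ fraction of these bounded terms costs a factor $\epsilon$, whereas a
variance bound would give only $\sqrt\epsilon$.

\subsection{Selection bias}

\begin{lemma}\label{lmm:estimate}
Condition on any history before an epoch. Suppose that
$\norm{\theta-\bar\theta}\le r$. Let $\Gamma\ge Lr$ satisfy
$\E\norm{\nabla\ell_{i,t}(x)}^2\le\Gamma^2$ for all $i$ and
$x\in\{\theta,\bar\theta\}$. For $0<\nu\le\Gamma$ and $0<\zeta\le1$, take
$\Lambda=\Gamma^2/\nu$ and $n=\lceil6Md^2(\Gamma/\nu)^4/\zeta\rceil$. Then, against
any adversary, with probability at least $1-\zeta$,
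\[
\norm{\hat g-\nabla F(\theta)}\le
\sqrt\epsilon\,\big(B\norm{\nabla F(\theta)}+G\big)+\epsilon Lr+6\nu .
\]
\end{lemma}

\begin{proof}
Let $\calI$, $\calA$ and $\calD$ be the sets of all slots, armed slots and dropped
slots. Then $|\calI|=Kn$ and $|\calD|\le\epsilon Kn$.

\emph{Missing terms.} A client begins an armed slot in state
$(\bar\theta,\text{empty})$. If that slot is dropped, the client stores $Q_{i,t}$
and keeps it until its next connected slot. At most one such note per client is
undelivered when the epoch ends. Hence
\begin{equation}\label{eq:missing}
\Big\|\hat g-\frac1{Kn}\sum_{\calA}Y_{i,t}\Big\|
\le\frac{|\calD|\,Lr+Md\Lambda}{Kn}\le\epsilon Lr+\nu .
\end{equation}

\emph{Quantization.} The vector $\E Q(x)$ is $x$ with each coordinate clipped to
$[-\Lambda,\Lambda]$. Since $(|a|-\Lambda)_+\le a^2/(4\Lambda)$, we have
$\norm{\E Q(x)-x}\le\norm x^2/(4\Lambda)$. Thus $y_i=\E Y_{i,t}$ satisfies
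\begin{equation}\label{eq:clip}
\norm{y_i-\nabla F_i(\theta)}\le\nu/4 .
\end{equation}
Also $\norm{Y_{i,t}}\le d\Lambda+Lr\le2d\Lambda$.

\emph{Fluctuations.} Define
\begin{gather*}
W_1=\frac1{Kn}\sum_{\calA}(Y_{i,t}-y_i),\qquad
W_2=\frac1{Kn}\sum_{\calI}\nabla F_i(\theta)-\nabla F(\theta),\\
W_3=\frac1{Kn}\sum_{\calI}\norm{\nabla F_i(\theta)}^2
-\frac1M\sum_{i=1}^M\norm{\nabla F_i(\theta)}^2 .
\end{gather*}
The armed slots of round $t$ are determined by $\tilde\calS_t$ and the earlier
rounds. The losses and coins of round $t$ are independent of these. So $W_1$ is an
average of $n$ martingale differences, one per round, and
$\E\norm{W_1}^2\le4d^2\Lambda^2/n$. The sampled sets are independent and
$\norm{\nabla F_i(\theta)}\le\Gamma$, so $\E\norm{W_2}^2\le\Gamma^2/n$ and
$\E W_3^2\le\Gamma^4/n$. By Chebyshev's inequality,
\begin{equation}\label{eq:fluct}
\norm{W_1}\le\nu,\qquad\norm{W_2}\le\nu,\qquad W_3\le\nu^2
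\end{equation}
hold except with probability $6d^2(\Gamma/\nu)^4/n\le\zeta$.

\emph{Unarmed slots.} At most $M$ unarmed slots are the first slot of a client.
Every other unarmed slot is the successor of a dropped slot of the same client, so
there are at most $\epsilon Kn$ of these. Apply Cauchy--Schwarz to the second
group, as in \cite[Lemma 5.2]{su}. On the event \eqref{eq:fluct}, this gives
\[
\Big\|\frac1{Kn}\sum_{\calI\setminus\calA}\nabla F_i(\theta)\Big\|
\le\frac{M\Gamma}{Kn}+\sqrt{\epsilon\big(B^2\norm{\nabla F(\theta)}^2+G^2+\nu^2\big)}
\le\sqrt\epsilon\,\big(B\norm{\nabla F(\theta)}+G\big)+2\nu .
\]
Adding this to \eqref{eq:missing}, \eqref{eq:clip} and the first two bounds in
\eqref{eq:fluct} proves the lemma.
\end{proof}

\subsection{Completing the proofs}

For $r\le D$, the ball of radius $D$ has an $r$-net of at most $(3D/r)^d$ of its
points. For $r>D$ the origin suffices. Since $b_0\le2d$, we can choose the anchors,
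with repetitions if needed, so that every point of the ball is within distance
\[
r=12D\,2^{-(b+j)/d}
\]
of an anchor. If $\norm{\nabla F}\le g_0$ on the ball, then
Assumption~\ref{ass:reg} allows us to apply Lemma~\ref{lmm:estimate} with
\[
\Gamma^2=M(B^2g_0^2+G^2+\sigma^2)+L^2r^2+\delta^2,\qquad\nu=\delta/6 .
\]
In both proofs below, $\sqrt\epsilon G\le\delta$ and $\epsilon Lr\le\delta$. So,
except with probability $\zeta$ per epoch,
\begin{equation}\label{eq:oracle}
\norm{\hat g-\nabla F(\theta)}\le\sqrt\epsilon B\norm{\nabla F(\theta)}+3\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Take $D=\Delta/(5\delta)$, so that
$\epsilon Lr=2.4\,\epsilon L\Delta2^{-(b+j)/d}/\delta\le\delta$. Smoothness lets us
take $g_0=\sqrt{2L\Delta}+LD$. Put $J=\lfloor L\Delta/(50\delta^2)\rfloor$ and
$\zeta=\delta^2/((J+1)\Gamma^2)$.

Start from $\theta_0=0$. At $\theta_k$, run an epoch to obtain $\hat g$. If
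$\norm{\hat g}\le15\delta$ or $k=J$, output $\theta_k$. Otherwise set
\[
\theta_{k+1}=\theta_k-\frac{10\delta}{L}\,\frac{\hat g}{\norm{\hat g}} .
\]
All iterates have norm at most $10J\delta/L\le D$.

Suppose that \eqref{eq:oracle} holds in every epoch. As $\sqrt\epsilon B\le0.1$, it
implies $\norm{\hat g-\nabla F(\theta_k)}\le(0.1\norm{\hat g}+3\delta)/0.9$. If
$\norm{\hat g}>15\delta$, this is at most $\norm{\hat g}/3$, so
$\langle\nabla F(\theta_k),\hat g/\norm{\hat g}\rangle\ge10\delta$. By smoothness,
the displayed step then decreases $F$ by at least $50\delta^2/L$. This cannot hold
for all $k=0,\dots,J$, since $50(J+1)\delta^2/L>\Delta$. So the output has
$\norm{\hat g}\le15\delta$, and \eqref{eq:oracle} gives
$\norm{\nabla F(\hat\theta)}\le20\delta$.

The event that some epoch fails contributes at most $(J+1)\zeta g_0^2\le\delta^2$
to the risk. The algorithm uses at most $2^j(J+1)n$ rounds, and $(J+1)n$ is bounded
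by a polynomial of the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $D=R$, so that $\epsilon Lr\le\delta$, and take $g_0=2LR$. Put
$J=\lceil(2L/\mu)\ln(2+2\mu R/\delta)\rceil$ and $\zeta=\delta^2/(J\Gamma^2)$.
Start from $\theta_0=0$, let $\theta_{k+1}$ be the projection of
$\theta_k-\hat g/L$ onto the ball, and output $\theta_J$.

The map $\theta\mapsto\theta-\nabla F(\theta)/L$ is a $(1-\mu/L)$-contraction, and
$\sqrt\epsilon B\norm{\nabla F(\theta)}\le0.1\mu\norm{\theta-\theta^*}$. So
\eqref{eq:oracle} gives
\[
\norm{\theta_{k+1}-\theta^*}\le(1-0.9\mu/L)\norm{\theta_k-\theta^*}+3\delta/L .
\]
If no epoch fails, then
$\norm{\theta_J-\theta^*}\le Re^{-0.9J\mu/L}+10\delta/(3\mu)\le4\delta/\mu$.
Failures contribute at most $4R^2J\zeta\le\delta^2/L^2\le\delta^2/\mu^2$ to the
risk. The algorithm uses $2^jJn$ rounds.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

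We now show that no use of $b$ bits does substantially better.

\begin{theorem}\label{thm:lower}
Let $b,T\ge1$, and suppose that
\[
\text{\rm(a)}\quad K=M\qquad\text{or}\qquad\text{\rm(b)}\quad\epsilon K\ge6\ln(2T).
\]
Put $\alpha=(b\,2^bKT)^{-1/d}$. Then
\[
\Rnc(b,T)\ge c\min\{\epsilon G^2,L\Delta\}
+c\min\{\epsilon\sigma^2,\ \epsilon L\Delta\,\alpha\}.
\]
If $\epsilon L\le\mu\le L/3$ and $R_\sigma=\min\{R,\sigma/(\mu\sqrt\epsilon)\}$,
then
\[
\mu^2\,\Rsc(b,T)\ge c\min\{\epsilon G^2,\mu^2R^2\}
+c\min\{\epsilon\sigma^2,\ \epsilon^2L^2R_\sigma^2\,\alpha^2\}.
\]
The second term of each bound is attained with identically distributed clients.
In case {\rm(b)}, their samples are also mutually independent.
\end{theorem}

Case (a) is the setting of \cite[Theorem 6.1]{su}. Case (b) covers partial
participation and independent data. The proof is in Appendix~\ref{app:lower}.

\begin{corollary}[Minimax rates]\label{cor:minimax}
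Suppose that $b\ge b_0$, $bKT\le2^d$, and {\rm(a)} or {\rm(b)} holds. Define
\[
\calE_{\rm nc}=\epsilon G^2+\min\{\epsilon\sigma^2,\epsilon L\Delta2^{-b/d}\},\qquad
\calE_{\rm sc}=\epsilon G^2+\min\{\epsilon\sigma^2,\epsilon^2L^2R^24^{-b/d}\}.
\]
\begin{itemize}
\item Suppose that $\epsilon G^2\le L\Delta$ and $\calE_{\rm nc}>0$. If $T$ exceeds
a universal polynomial in $M$, $d$ and $(L\Delta+G^2+\sigma^2)/\calE_{\rm nc}$,
then $\Rnc(b,T)\asymp\calE_{\rm nc}$.
\item Suppose that $\sqrt\epsilon B<0.1\mu/L$, $L\ge3\mu$ and
$\epsilon G^2\le\mu^2R^2\le\sigma^2/\epsilon$. If $T$ exceeds a universal
polynomial in $M$, $d$, $L/\mu$ and $(L^2R^2+G^2+\sigma^2)/\calE_{\rm sc}$, then
$\Rsc(b,T)\asymp\calE_{\rm sc}/\mu^2$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\alpha\ge2^{-b/d}/2$, the lower bounds follow from Theorem~\ref{thm:lower}.
For the upper bounds, use \eqref{eq:stateless} if the minimum equals
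$\epsilon\sigma^2$. Otherwise use Theorem~\ref{thm:nc} with
$\delta^2=3\calE_{\rm nc}$, or Theorem~\ref{thm:sc} with
$\delta^2=144\calE_{\rm sc}$, taking $j=0$.
\end{proof}

\begin{corollary}[Memory versus rounds]\label{cor:rounds}
Let $K=M$ and $b\ge b_0$, and let $\tau>0$ satisfy
$C\epsilon G^2\le\tau\le c\,\epsilon\sigma^2$. The least $T\ge1$ with
$\Rnc(b,T)\le\tau$ satisfies
\[
\frac{2^{-b}}{bK}\Big(\frac{c\,\epsilon L\Delta}{\tau}\Big)^d\ \le\ T\ \le\
T_0\left\lceil2^{-b}\Big(\frac{C\epsilon L\Delta}{\tau}\Big)^d\right\rceil,
\]
where $T_0$ is a universal polynomial in $M$, $d$ and
$(L\Delta+G^2+\sigma^2)/\tau$.
\end{corollary}

\begin{proof}
When $\tau$ is a small enough multiple of $\epsilon\sigma^2$,
Theorem~\ref{thm:lower} forces $\tau\ge c\,\epsilon L\Delta\alpha$. This is the
lower bound. For the upper bound, apply Theorem~\ref{thm:nc} with
$\delta^2=\tau/401$ and the least $j\ge0$ such that
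$3\epsilon L\Delta2^{-(b+j)/d}\le\delta^2/2$.
\end{proof}

\subsection{Proof sketch and comparison of lower bounds}

As in \cite{su}, samples are either common or rare, and the adversary drops every
client with a rare sample. For stateless clients, this hides the rare loss
completely. With memory it does not, since a single fixed rare loss can be reported
over time, a few bits per visit. We therefore split the relevant information
between the two kinds of sample.

Common samples reveal a point $u$ near which the solution lies. It is one of $N$
well-separated points. A rare loss has a small bump with a random sign at each of
these points. The sign at $u$ always equals a hidden bit $\xi$, and the other signs
average to zero. The server knows $u$ and needs $\xi$. A dropped client sees all
$N$ signs, but has only $b$ bits telling it which one matters, and only $b$ bits in
which to record an answer. We show that each rare sample conveys at most
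$b\,2^{b+d}/N$ nats about $\xi$, on average over $u$. Choosing $N$ of order
$b\,2^{b+d}KT$ thus hides $\xi$. The spacing of $N$ points in a ball then
determines how steep an $L$-smooth bump can be.

The signs come from a hash function, so the hardness does not rely on very long
samples. The loss is a known function of a data point. This data point has $O(d)$
bits whenever $b+\log_2(KT)=O(d)$.

\begin{remark}[Hearing the server]\label{rmk:uplink}
Suppose that a dropped client still receives $a$ bits from the server in each
round. Then Theorems~\ref{thm:nc}, \ref{thm:sc} and \ref{thm:lower} hold with $2^b$
replaced by $2^{a+b}$. For the upper bounds, the server broadcasts $a$ further bits
of the anchor index. For the lower bound, the sum over states in
\eqref{eq:chain} becomes a sum over pairs of a state and a message, and we multiply
$N$ by $2^a$. If dropped clients hear the whole model, we can take
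$\bar\theta=\theta$ and $r=0$. Then $b_0$ bits give the conclusions of
Theorems~\ref{thm:nc} and \ref{thm:sc}, with $j=0$, for every $\delta>0$ with
$\delta^2\ge\epsilon G^2$.
\end{remark}

\begin{remark}[What is not settled]
We have not optimized the polynomial $T_0$. In the strongly convex case the bounds
match only for $R\le\sigma/(\mu\sqrt\epsilon)$. For larger $R$, our construction
would violate the variance bound, because its rare losses contain no large-scale
information about $u$. We leave that range open.
\end{remark}

\appendix
\section{Proofs of lower bounds}\label{app:lower}

We prove the two terms of each bound in Theorem~\ref{thm:lower} separately. This
suffices, since a maximum is at least half of a sum. Until
Section~\ref{app:het} we treat the noise term, and we may assume $\sigma>0$.

\subsection{The samples and the adversary}

Put $q=\lfloor\epsilon M\rfloor/M$ in case (a) and
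$q=\lfloor\epsilon M/2\rfloor/M$ in case (b). In both cases
$\epsilon/4\le q\le\epsilon\le0.01$. In case (a), a uniformly random set of $qM$
clients receives rare samples in each round. In case (b), each sample is rare
independently with probability $q$. The adversary drops all sampled clients with
rare samples if its budget permits, and otherwise drops nobody.

Let $\Omega$ be the event that the budget suffices in all $T$ rounds. In case (a)
it always occurs. In case (b), the number of rare samples among the sampled clients
has mean at most $\epsilon K/2$. The Chernoff bound then gives
\begin{equation}\label{eq:budget}
\Prob(\Omega)\ge1-Te^{-\epsilon K/6}\ge1/2 .
\end{equation}

Let $k=\lceil b/d\rceil$, and let $N$ be the power of two with
$8b\,2^{b+d}KT\le N<16b\,2^{b+d}KT$. Then
\begin{equation}\label{eq:N}
k\,2^{b/k}\le b\,2^d,\qquad N^{-1/d}\ge\alpha/32 .
\end{equation}
Let $\calU$ be the field with $N$ elements. For a polynomial $z$ over $\calU$ of
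degree less than $2k$, let $h_z(v)\in\{\pm1\}$ be the image of $z(v)$ under a fixed
balanced map $\calU\to\{\pm1\}$. Let $P_0$ be the uniform law of $z$, with
expectation $\E_0$. By polynomial interpolation, the signs $h_z(v)$, $v\in\calU$,
are uniform and $2k$-wise independent under $P_0$.

Instances are indexed by $(u,\xi)\in\calU\times\{\pm1\}$. A common sample is the
data point $u$. Each rare sample is an independent polynomial $z$ with law
\[
P_{u,\xi}(z)=\big(1+\xi h_z(u)\big)P_0(z).
\]
By pairwise independence,
\begin{equation}\label{eq:mean}
\E_{z\sim P_{u,\xi}}h_z(v)=\xi\,\mathbf 1\{v=u\}.
\end{equation}
The loss will be a fixed function of the data point. In particular, a rare loss
depends on $(u,\xi)$ only through $z$.

\subsection{The hidden bit stays hidden}

\begin{lemma}\label{lmm:level1}
Let $\phi$ map polynomials $z$ into $\{0,1\}^b$, and write $\phi P$ for the law of
$\phi(z)$ when $z\sim P$. For each $\xi\in\{\pm1\}$,
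\[
\sum_{u\in\calU}\mathrm{KL}\big(\phi P_{u,\xi}\,\|\,\phi P_0\big)\le k\,2^{b/k}.
\]
\end{lemma}

\begin{proof}
Fix $y$ with $p_y=P_0(\phi(z)=y)>0$, and define $a_y\in\reals^{\calU}$ by
$a_y(u)=\E_0[h_z(u)\mid\phi(z)=y]$. Let $X=\sum_ua_y(u)h_z(u)$. Its $2k$-th moment
is the same as for fully independent signs. Comparison with Gaussian moments gives
$\E_0X^{2k}\le(2k-1)!!\,\norm{a_y}^{2k}\le k^k\norm{a_y}^{2k}$. By Jensen's
inequality,
\[
\norm{a_y}^2=\E_0[X\mid\phi(z)=y]\le\big(\E_0X^{2k}/p_y\big)^{1/(2k)}
\le\sqrt k\,p_y^{-1/(2k)}\norm{a_y}.
\]
Thus $\norm{a_y}^2\le k\,p_y^{-1/k}$. Under $P_{u,\xi}$, the value $y$ has
probability $p_y(1+\xi a_y(u))$. Bounding KL divergence by $\chi^2$ divergence, we
get
\[
\sum_u\mathrm{KL}(\phi P_{u,\xi}\,\|\,\phi P_0)\le\sum_yp_y\norm{a_y}^2
\le k\sum_yp_y^{1-1/k}\le k\,2^{b/k}.
\]
The last step is H\"older's inequality over at most $2^b$ values of $y$.
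\end{proof}

\begin{lemma}\label{lmm:hidden}
Let $w_{u,\xi}:\reals^d\to[0,\infty)$ be measurable, with
$w_{u,1}(\theta)+w_{u,-1}(\theta)\ge2\beta$ for all $u$ and $\theta$. For every
algorithm there is an instance $(u,\xi)$ on which
$\E\,w_{u,\xi}(\hat\theta)\ge\beta/4$.
\end{lemma}

\begin{proof}
Condition on all coins of the algorithm, on the sampled sets, and on which samples
are rare. The law of these variables does not depend on $(u,\xi)$, and they
determine whether $\Omega$ occurs. Suppose that it does.

List the rare samples of sampled clients in time order as $z_1,\dots,z_s$, where
$s\le KT$. The client holding $z_l$ is dropped. It moves from its state $m_l$ to
the state $y_l=\phi_{l,m_l}(z_l)$. Here the maps $\phi_{l,m}$, $m\in\{0,1\}^b$, are
fixed by the algorithm and the conditioning, and do not depend on $(u,\xi)$. Every
other sample in the execution equals $u$. By induction, $m_l$ is a fixed function
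of $(u,y_1,\dots,y_{l-1})$, and $\hat\theta$ is a fixed function of
$(u,y_1,\dots,y_s)$.

Let $\Pi_{u,\xi}$ be the law of $(y_1,\dots,y_s)$. Let $\Pi_{u,0}$ be its law when
common samples still equal $u$ but rare samples are drawn from $P_0$. Under both
laws, $z_l$ is independent of $y_1,\dots,y_{l-1}$. The chain rule gives
\begin{equation}\label{eq:chain}
\mathrm{KL}(\Pi_{u,\xi}\,\|\,\Pi_{u,0})
=\sum_{l=1}^s\sum_{m}\Pi_{u,\xi}(m_l=m)\,
\mathrm{KL}\big(\phi_{l,m}P_{u,\xi}\,\|\,\phi_{l,m}P_0\big).
\end{equation}
Bound each probability $\Pi_{u,\xi}(m_l=m)$ by one and average over $u$.
Lemma~\ref{lmm:level1}, \eqref{eq:N} and the choice of $N$ give
\[
\frac1N\sum_u\mathrm{KL}(\Pi_{u,\xi}\,\|\,\Pi_{u,0})
\le\frac{KT\,2^b\cdot b\,2^d}{N}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen,
$\mathrm{TV}(\Pi_{u,\xi},\Pi_{u,0})$ has average at most $1/4$ for each $\xi$. So
$\mathrm{TV}(\Pi_{u,1},\Pi_{u,-1})$ has average at most $1/2$. For each $u$,
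integrating against the pointwise minimum of the two laws yields
\[
\frac12\sum_{\xi=\pm1}\E_{\Pi_{u,\xi}}w_{u,\xi}(\hat\theta)
\ge\beta\big(1-\mathrm{TV}(\Pi_{u,1},\Pi_{u,-1})\big).
\]
The conditional risk, averaged over $(u,\xi)$, is therefore at least $\beta/2$ on
$\Omega$. Now apply \eqref{eq:budget}.
\end{proof}

\subsection{Embedding the signs in smooth losses}

Fix a smooth $\chi:\reals\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on
$[1/4,\infty)$. Let $\psi(x)=x_1\chi(\norm x^2)$. Then
\[
\nabla\psi=\chi e_1+2x_1\chi'x,\qquad
\nabla^2\psi=2\chi'(e_1x^\top+xe_1^\top+x_1I_d)+4x_1\chi''xx^\top .
\]
So $\norm{\nabla\psi}$ and $\norm{\nabla^2\psi}_{\rm op}$ are bounded by a constant
$C_0\ge1$ that does not depend on $d$.

Let $D>0$ be a radius, to be chosen, and put $r=DN^{-1/d}$. A maximal
$r$-separated subset of $\{\norm\theta\le D\}$ has at least $(D/r)^d=N$ points, by
comparing volumes. Identify $\calU$ with $N$ of them. Define
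\[
A=\frac{\min\{Lr,\ \sigma/\sqrt q\}}{16C_0},\qquad\delta=qA,\qquad
\psi_v(\theta)=Ar\,\psi\Big(\frac{\theta-v}r\Big),\qquad
\Psi_z=\sum_{v\in\calU}h_z(v)\psi_v .
\]
The supports of the $\psi_v$ have disjoint interiors. Hence
\begin{equation}\label{eq:bump}
\norm{\nabla\Psi_z}\le C_0A,\qquad
\norm{\nabla^2\Psi_z}_{\rm op}\le L/16,\qquad
\nabla\psi_u(\theta)=Ae_1\ \text{ if }\norm{\theta-u}\le r/4 .
\end{equation}
The first two bounds also hold for $\psi_u$. By \eqref{eq:mean}, $\Psi_z$ has mean
$\xi\psi_u$ under $P_{u,\xi}$. Finally,
\begin{equation}\label{eq:delta}
\delta^2=\frac{\min\{q^2L^2D^2N^{-2/d},\ q\sigma^2\}}{256\,C_0^2}.
\end{equation}
In both constructions below, all $F_i$ are equal, so the dissimilarity condition
holds for every $B\ge1$ and $G\ge0$. We bound the gradient variance by the mean
squared distance to the gradient of the common loss.

\subsection{Non-convex functions}

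Take $D^2=\Delta N^{1/d}/(qL)$. Let $H$ be the Huber function whose gradient at $x$
is the projection of $Lx/2$ onto the ball of radius $2C_0\delta$ around the origin.
Define
\[
\text{common loss: }\ \frac{H(\theta-u)}{1-q},\qquad
\text{rare loss: }\ \Psi_z(\theta).
\]
Both are $L$-smooth. The objective is
$F_{u,\xi}(\theta)=H(\theta-u)+\xi q\psi_u(\theta)$. The gradient variance is at
most
\[
q\Big(C_0A+\frac{2C_0qA}{1-q}\Big)^2\le4qC_0^2A^2\le\sigma^2 .
\]

Let $Z$ be the closed ball of radius $4C_0\delta/L$ around $u$. This radius is at
most $r/4$. Outside $Z$, we have
$\norm{\nabla F_{u,\xi}}\ge2C_0\delta-C_0\delta\ge\delta$. Inside $Z$,
\eqref{eq:bump} gives $\nabla F_{u,\xi}(\theta)=\frac L2(\theta-u)+\xi\delta e_1$.
Therefore
\[
\norm{\nabla F_{u,1}(\theta)}^2+\norm{\nabla F_{u,-1}(\theta)}^2\ge2\delta^2
\qquad\text{for all }\theta .
\]

It remains to check the initial gap. The function $F_{u,\xi}$ is coercive and
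$3C_0\delta$-Lipschitz. Its minimizer lies in $Z$, and so has norm at most $2D$.
Thus
\[
F_{u,\xi}(0)-\min F_{u,\xi}\le6C_0\delta D\le qLrD=\Delta .
\]
Lemma~\ref{lmm:hidden} now gives $\Rnc(b,T)\ge\delta^2/4$. By \eqref{eq:delta},
\eqref{eq:N} and $q\ge\epsilon/4$,
\[
\delta^2=\frac{\min\{qL\Delta N^{-1/d},\ q\sigma^2\}}{256\,C_0^2}
\ge c\min\{\epsilon L\Delta\alpha,\ \epsilon\sigma^2\}.
\]

\subsection{Strongly convex functions}

Take $D=R_\sigma/4$, and define
\[
\text{common loss: }\ \mu\norm\theta^2-\frac{2\mu}{1-q}\langle u,\theta\rangle,
\qquad\text{rare loss: }\ \mu\norm\theta^2+\Psi_z(\theta).
\]
Both are $L$-smooth, since $2\mu+L/16\le L$. The gradient variance is at most
\[
q\Big(C_0A+\frac{2\mu D}{1-q}\Big)^2
\le\Big(\frac\sigma{16}+\frac{\sigma}{2(1-q)}\Big)^2\le\sigma^2 .
\]
Up to an additive constant, the objective is
$\mu\norm{\theta-u}^2+\xi q\psi_u(\theta)$. It is $\mu$-strongly convex because
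$qL/16\le\mu$. Since $\delta/(2\mu)\le r/32$, \eqref{eq:bump} shows that its
minimizer is $\theta^*_{u,\xi}=u-\xi\delta e_1/(2\mu)$. This point has norm at most
$R$. For all $\theta$,
\[
\norm{\theta-\theta^*_{u,1}}^2+\norm{\theta-\theta^*_{u,-1}}^2
\ge\frac{\delta^2}{2\mu^2}.
\]
Lemma~\ref{lmm:hidden}, \eqref{eq:delta} and \eqref{eq:N} give
$\mu^2\Rsc(b,T)\ge\delta^2/16
\ge c\min\{\epsilon^2L^2R_\sigma^2\alpha^2,\epsilon\sigma^2\}$.

\subsection{The heterogeneity term}\label{app:het}

We use the two-point argument of \cite{su,bucketing}, which is unaffected by client
memory. In the non-convex case let $\lambda=L$ and
$\gamma^2=\min\{qG^2,L\Delta\}$. In the strongly convex case let $\lambda=\mu$ and
$\gamma^2=\min\{qG^2,\mu^2R^2\}$. For $\xi=\pm1$, take the noiseless losses
\[
\ell_{i,t}(\theta)=\frac\lambda2\norm\theta^2
+\frac{\xi\gamma}{q}\,\langle e_1,\theta\rangle\,\mathbf 1\{i\le qM\}.
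\]
Then $\nabla F(\theta)=\lambda\theta+\xi\gamma e_1$ and
$\frac1M\sum_i\norm{\nabla F_i}^2\le\norm{\nabla F}^2+\gamma^2/q
\le\norm{\nabla F}^2+G^2$. The choice of $\gamma$ ensures the required bound on the
initial gap or on $\norm{\theta^*}$.

The adversary drops all sampled clients with $i\le qM$ whenever its budget permits.
The bound \eqref{eq:budget} still applies, because the Chernoff bound holds for
sampling without replacement \cite[Theorem 4]{hoeffding}. So, on an event of
probability at least $1/2$ that depends only on the sampled sets, these clients
never connect. On this event the law of $\hat\theta$ does not depend on $\xi$. For
every $\theta$, the average of $\norm{\lambda\theta+\xi\gamma e_1}^2$ over $\xi$ is
at least $\gamma^2$. Hence $\Rnc(b,T)\ge\gamma^2/2$ in the first case, and
$\mu^2\Rsc(b,T)\ge\gamma^2/2$ in the second. This completes the proof of
Theorem~\ref{thm:lower}. \qed

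\end{document}
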